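\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfI}{\boldsymbol{I}}
\newcommand{\alphabet}{\mathcal{A}}
\newcommand{\capacity}{\mathcal{C}}

\begin{document}
\title{Sunflowers Maximize the Capacity of\\ 64 or More Coloring Channels of Equal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coloring channel keeps the symbols of a sequence that lie in a fixed set, the coloring, and deletes the others. A profile of $t$ colorings of size $c$ has full rate exactly when it is a $2$-covering design. We study the best profiles when $t$ is too small for such a design. For every $c\ge3$ and $t\ge64$, we prove that no profile has a larger capacity than the best sunflower, and that only sunflowers attain this value. They are therefore the optimal profiles whenever the alphabet is large enough to contain them. This proves a conjecture of Bariffi, Cohen, Wachter-Zeh, and Yaakobi for all $t\ge 64$. It was known for $t\le3$, for $c=2$, and for $t\ge\max\{2^{14},2^{c-1}\}$. Over a $q$-ary alphabet, we also find the largest growth rate of the number of outputs up to a factor $1+o(1)$, whenever $t\to\infty$ and $t=o(q^2/c^2)$.
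\end{abstract}

\section{Introduction}\label{sec:intro}
In a sequence reconstruction problem, a receiver has to identify a word from several incomplete views of it. In Levenshtein's model \cite{Lev} and in trace reconstruction \cite{Batu}, the views are produced by noise. Protein identification leads to views that can be chosen. A few types of amino acids are marked with fluorescent labels, and a nanopore reports the order in which the marked ones appear \cite{Ohayon}.

Bariffi, Wachter-Zeh, and Yaakobi \cite{BWY} modeled such a measurement by a \emph{coloring channel}, and $t$ measurements with $c$ labels each by a \emph{coloring profile}. For instance, the colorings $\{0,1,2\}$ and $\{0,3,4\}$ map $(3,1,0,4,2)$ to the outputs $(1,0,2)$ and $(3,0,4)$. The input $(1,3,0,2,4)$ has the same outputs. The main theorem of \cite{BWY} says that a profile distinguishes all inputs if and only if each pair of symbols lies in one of its colorings. Over a $q$-ary alphabet, this takes on the order of $q^2/c^2$ colorings. The theorem leaves open which profiles are best when fewer are available.

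Yu and Schwartz \cite{YS} showed that the capacity depends only on the graph of covered pairs. They computed it for \emph{sunflowers}, whose colorings share a common core and are otherwise disjoint. Bariffi, Cohen, Wachter-Zeh, and Yaakobi \cite{BCWY} expressed the capacity through the independence polynomial of that graph. They conjectured that, over an unrestricted alphabet, the best sunflower is optimal for all $t$ and $c$ \cite[Conj.~VII.14]{BCWY}, and proved this for $t\le3$ and for $c=2$. They also ruled out two classes of competitors, and bounded the growth rate of every profile by $1.695$ times that of the best sunflower with a real core size. Yu, Ge, and Schwartz \cite[Thm.~11]{YGS} then proved the conjecture for $t\ge\max\{2^{14},2^{c-1}\}$, where the best core is a single symbol. Their theorem also allows colorings of unequal sizes, which we do not consider. For each fixed $t\ge4$, these results settle only finitely many values of $c$.

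In this paper, we address two problems. First, for a prescribed alphabet, we find the asymptotics of the largest growth rate when $t\to\infty$ and $t=o(q^2/c^2)$, uniformly in $c$ (Theorem~\ref{thm:alphabet}). The degree bounds of \cite[Thm.~12]{YGS} determine this quantity up to a logarithmic factor. Second, as our main result, we prove the sunflower conjecture for all $t\ge64$ and all $c\ge3$, and show that there are no other optimal profiles (Theorem~\ref{thm:main}). The threshold does not depend on $c$, and the optimal cores can be arbitrarily large. Our proof does not cover $4\le t\le63$.

\section{Problem Statements}\label{sec:problems}
We follow the notation of \cite{BWY}. Let $\alphabet_q=\{0,\dots,q-1\}$, $[t]=\{1,\dots,t\}$, and $2\le c\le q$. A \emph{$c$-coloring} is a $c$-subset of $\alphabet_q$, and a \emph{$c$-coloring profile of size $t$} is a tuple $\bfI=(I_1,\dots,I_t)$ of distinct $c$-colorings. For $\bfx\in\alphabet_q^n$, let $\bfy_I(\bfx)$ be the subsequence formed by the entries of $\bfx$ in $I$. The set of outputs is
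\[
 \mathcal{S}_q^{(n)}(\bfI):=\{(\bfy_{I_1}(\bfx),\dots,\bfy_{I_t}(\bfx)) \mid \bfx\in\alphabet_q^n\}.
\]
The \emph{growth rate} and the \emph{capacity} of $\bfI$ are
\[
 \theta(\bfI):=\limsup_{n\to\infty}\big|\mathcal{S}_q^{(n)}(\bfI)\big|^{1/n},\quad
 \capacity(q,c,\bfI):=\log_q\theta(\bfI).
\]

\begin{problem}\label{prob:value}
Given $q$, $c$, and $t\le\binom qc$, find the largest growth rate $\Theta(q,c,t)$ of a $c$-coloring profile of size $t$ over $\alphabet_q$.
\end{problem}

By \cite{BWY}, we have $\Theta(q,c,t)=q$ once $t$ reaches the covering number. Section~\ref{sec:rates} treats values of $t$ far below it. The second problem \cite[Problem~II.13]{BCWY} removes the restriction on the alphabet.

\begin{problem}\label{prob:profiles}
Given $c$ and $t$, characterize the $c$-coloring profiles of size $t$ with the largest growth rate over all alphabets.
\end{problem}

Section~\ref{sec:max} solves Problem~\ref{prob:profiles} for $c\ge 3$ and $t\ge64$ in terms of the following profiles.

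\begin{definition}
Let $1\le k\le c-1$. A $c$-coloring profile is a \emph{sunflower with core size $k$} if $k$ symbols lie in all its colorings and every other symbol lies in at most one.
\end{definition}

Such a sunflower of size $t$ exists over $\alphabet_q$ if and only if $q\ge k+t(c-k)$.

\section{Growth Rates and Capacities}\label{sec:rates}
We first recall how the capacity is computed. The \emph{pairs graph} $G_{\bfI}$ has vertex set $I_1\cup\dots\cup I_t$, and two symbols are adjacent if some coloring contains both. For a graph $G$, let
\[
 P_G(z):=\sum_{J\text{ independent in }G}(-z)^{|J|}.
\]
The graph with no vertices has $P_G=1$. Call two words over the vertex set of $G$ \emph{equivalent} if one is obtained from the other by repeatedly swapping consecutive entries that are not adjacent in $G$. Let $\gamma_n(G)$ be the number of classes of words of length $n$. The identity below is due to Cartier and Foata \cite{CF}. For the remaining statements, see \cite[Thm.~IV.13]{BCWY} and \cite[Sec.~II]{YGS}.

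\begin{proposition}\label{prop:CF}
Let $G$ have at least one vertex. Then $\sum_n\gamma_n(G)z^n=1/P_G(z)$, and the radius of convergence of this series is the smallest positive root $r(G)$ of $P_G$. Every profile satisfies $\theta(\bfI)=1/r(G_{\bfI})$.
\end{proposition}

\begin{example}\label{ex:sunflower}
In a sunflower with core size $k$, an independent set is either one core symbol, or has no core symbol and at most one symbol from each coloring. Its polynomial is
\begin{equation}\label{eq:sunflower}
 (1-(c-k)z)^t-kz .
\end{equation}
This is strictly decreasing on $[0,1/(c-k)]$ and has one root there, which we denote by $z_k$. The growth rate is $1/z_k$. For the profile in Section~\ref{sec:intro}, we get $z_1=1/4$.
\end{example}

The next lemma is standard, see \cite{SS}. Subgraphs need not be induced, and $N_F[a]$ is the closed neighborhood of $a$ in $F$.

\begin{lemma}\label{lem:mono}
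For a vertex $a$ and an edge $ab$ of a graph $F$,
\begin{align}
 P_F&=P_{F-a}-z\,P_{F-N_F[a]},\label{eq:vertex}\\
 P_F&=P_{F\setminus ab}-z^2P_{F-(N_F[a]\cup N_F[b])},\label{eq:edge}
\end{align}
where $F\setminus ab$ is $F$ with that edge removed. Every nonempty subgraph $F$ of $G$ has $r(F)\ge r(G)$. If $F'\subseteq F\subseteq G$ and $0<z\le r(G)$, then
\begin{equation}\label{eq:mono}
 0\le P_F(z)\le P_{F'}(z)\le1 .
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:vertex}, separate the independent sets that contain $a$. For \eqref{eq:edge}, separate the independent sets of $F\setminus ab$ that contain both $a$ and $b$. Words over the vertices of $F$ that are equivalent for $G$ are also equivalent for $F$. Hence $\gamma_n(F)\le\gamma_n(G)$ and $r(F)\ge r(G)$. The polynomials of all subgraphs of $G$ are thus nonnegative on $[0,r(G)]$. By \eqref{eq:vertex} and \eqref{eq:edge}, deleting a vertex or an edge cannot decrease them there.
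\end{proof}

We can now estimate the best growth rate over a given alphabet. The upper bound on $\Theta$ uses only the numbers of vertices and edges. The exact extremal graphs for these two parameters were found by Gubarev \cite{Gub} and applied to coloring channels in \cite{YGS}, but a direct estimate suffices here.

\begin{theorem}\label{thm:alphabet}
Let $2\le c\le q$ and $1\le t\le\binom qc$, and set
\[
 N:=\min\{q,\,1+t(c-1)\},\qquad R:=\frac{N^2}{tc^2}.
\]
If $R$ exceeds a sufficiently large absolute constant, then
\[
 \Theta(q,c,t)=\frac{N}{\ln R+O(\ln\ln R)},
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $\lambda:=\ln R$. Since $N\le tc$, we have $R\le N/c$.

Consider any profile. The polynomial of its pairs graph is the product of those of the components, so $z:=r(G_{\bfI})$ is a root for some component. This component has at most $N$ vertices and at most $tc^2/2$ edges. Also $z\le r(K_2)=1/2$. Add the edges of the component one at a time. With $y:=Nz$, \eqref{eq:edge} and \eqref{eq:mono} give
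\[
 0\ge(1-z)^N-\tfrac12tc^2z^2\ge e^{-y-y^2/N}-\frac{y^2}{2R}.
\]
If $y\le\lambda$, then $y^2/N\le1$, and so $e^{-y-1}\le\lambda^2/R$. In all cases, $N/\theta(\bfI)=y\ge\lambda-2\ln\lambda-1$.

For the construction, let
\[
 k:=\Big\lceil\frac{c-1}{\lambda}\Big\rceil,\qquad
 g:=\Big\lfloor\Big(1-\frac1\lambda\Big)\frac{N-1}{c-1}\Big\rfloor .
\]
For large $R$, we have $g\le t$ and $N/(2c)\le g\le2N/c$. Moreover, $k\ge c/(2\lambda)$ and $(1-1/\lambda)(c-1)\le c-k\le c-1$. Hence $M:=g(c-k)$ and $K:=k\lfloor t/g\rfloor$ satisfy
\begin{gather*}
 (1-O(1/\lambda))N\le M\le(1-1/\lambda)N,\\
 \frac{N}{8\lambda R}\le K\le\frac{2N}{R}\le\frac N\lambda .
\end{gather*}
As $M+K\le q$, we can choose $g$ sets of size $c-k$ and $\lfloor t/g\rfloor$ sets of size $k$ in $\alphabet_q$, all pairwise disjoint. Take as colorings all unions of one set of each kind, and add arbitrary colorings until there are $t$. The pairs graph contains the complete bipartite graph with parts of sizes $M$ and $K$, whose polynomial is $(1-z)^M+(1-z)^K-1$. At $z_0:=\ln(16\lambda R)/M<1$ we have $Kz_0\ge1/(8\lambda R)$, so this polynomial is at most
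\[
 \frac1{16\lambda R}+e^{-1/(8\lambda R)}-1\le0 .
\]
Lemma~\ref{lem:mono} gives $N/\theta(\bfI)\le Nz_0=\lambda+O(\ln\lambda)$.
\end{proof}

Note that $R\to\infty$ if and only if $t\to\infty$ and $t=o(q^2/c^2)$. When $q\le1+t(c-1)$, the number of colorings is of order $1/R$ times the covering number, and the growth rate drops from $q$ only to about $q/\ln R$.

\section{Channels Achieving Maximum Capacity}\label{sec:max}
We now turn to Problem~\ref{prob:profiles}. With $z_k$ as in Example~\ref{ex:sunflower}, let $z_*:=\min\{z_1,\dots,z_{c-1}\}$. The case $c=2$ is settled in \cite[Sec.~VII]{BCWY}, so we assume $c\ge3$.

\begin{theorem}\label{thm:main}
Let $c\ge3$ and $t\ge64$. Every $c$-coloring profile $\bfI$ of size $t$, over any alphabet $\alphabet_q$, satisfies
\[
 \capacity(q,c,\bfI)\le\log_q(1/z_*).
\]
Equality holds if and only if $\bfI$ is a sunflower whose core size $k$ satisfies $z_k=z_*$.
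\end{theorem}

As in \cite{YGS}, we split the symbols into two classes and build the pairs graph by means of \eqref{eq:vertex} and \eqref{eq:edge}. Profiles whose shared symbols all lie in many colorings were already treated in \cite[Sec.~VII]{BCWY}, so the difficulty comes from symbols shared by only a few colorings. We assign each of them to one of its colorings in a balanced way, as in an optimal semi-matching \cite{HLLT}. We then measure all errors relative to the resulting union of cliques, in the spirit of Suen's inequality \cite{Suen}. This reduces the theorem to one inequality per coloring, which is tight for the best sunflower whatever its core size.

We begin with the parameters. Let $\xi$ be the unique positive solution of $t\xi=\frac32\ln(3/\xi)$, and put
\[
 T:=t\xi,\qquad m:=\lceil T\rceil-1 .
\]
We will use that
\begin{equation}\label{eq:log}
 1-y\ge e^{-1.05y}\qquad\text{for }0\le y\le0.084,
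\end{equation}
which follows from $-\ln(1-y)\le y+y^2/(2-2y)$.

\begin{lemma}\label{lem:param}
For $c\ge3$ and $t\ge64$, the following hold.
\begin{enumerate}
\item[(a)] $\xi<0.084$, $T>5$, and $T\xi<0.451$.
\item[(b)] $t\xi^2\le(1-\xi)^{2m-1}$.
\item[(c)] $cz_*<\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\frac32\ln(3/0.084)=5.363\ldots<64\cdot0.084$. Hence $\xi<0.084$ and $T>5$. The function $\frac32y\ln(3/y)$ increases on $(0,1)$, so $T\xi<0.084\cdot5.364<0.451$.

(b) Note that $t\xi^2=T\xi$. If $T\le6$, then $m\le5$ and $(1-\xi)^{2m-1}\ge0.916^9>0.453$. If $T>6$, then $T\xi=3Te^{-2T/3}<18e^{-4}<0.33$. In that case, \eqref{eq:log} gives $(1-\xi)^{2m-1}\ge e^{-2.1T\xi}>0.49$.

(c) Let $k=\lfloor c/3\rfloor$, so that $k/c\in[1/5,1/3]$. The function $\kappa\mapsto\ln(\kappa\xi)+(1-\kappa)T$ is concave. It vanishes at $1/3$, and its value at $1/5$ is $\ln(3/5)+2T/15>0$. At $\kappa=k/c$ we therefore have
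\[
 \kappa\xi\ge e^{-(1-\kappa)t\xi}>(1-(1-\kappa)\xi)^t .
\]
Thus \eqref{eq:sunflower} is negative at $\xi/c$, and $z_k<\xi/c$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:main}, fix a profile $\bfI$ whose pairs graph $G$ satisfies
\[
 z:=r(G)\le z_* .
\]
All polynomials are evaluated at this $z$. In particular, $P_G=0$, and \eqref{eq:mono} applies to all subgraphs of $G$.

For a vertex $a$ of $G$, let $S_a:=\{i\in[t]\mid a\in I_i\}$. Call $a$ \emph{light} if $|S_a|\le m$, and \emph{heavy} otherwise, that is, if $|S_a|\ge T$. Suppose that $I_i$ has $\ell_i$ light symbols and $k_i=c-\ell_i$ heavy ones. Assign each light symbol $a$ to an index in $S_a$, called its \emph{owner}, and let $n_i\le\ell_i$ be the number of symbols owned by $i$. Choose the assignment that minimizes $\sum_in_i^2$. Then
\begin{equation}\label{eq:balanced}
 n_j\le n_i+1\quad\text{whenever $j$ owns a symbol of $I_i$},
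\end{equation}
since otherwise passing that symbol to $i$ would lower the sum. Put
\[
 u_i:=1-n_iz,\qquad w_i:=1-\ell_iz .
\]
By Lemma~\ref{lem:param}(c), $1-\xi<w_i\le u_i\le1$.

Let $G_0$ be the graph on the light symbols in which two symbols are adjacent if they have the same owner. It is a subgraph of $G$ and a disjoint union of cliques, so $P_{G_0}=\prod_iu_i>0$. For $S\subseteq[t]$, define
\[
 U(S):=\bigcup_{i\in S}I_i,\qquad \rho(S):=\frac{P_{G_0-U(S)}}{P_{G_0}} .
\]

\begin{lemma}\label{lem:rho}
For every $S\subseteq[t]$,
\[
 \rho(S)\le\prod_{i\in S}\frac1{w_i}
 \quad\text{and}\quad
 \rho(S)\le(1-\xi)^{|S|-t}\prod_{i\in S}\frac1{u_i}.
\]
\end{lemma}
\begin{proof}
The second bound follows from $P_{G_0-U(S)}\le1$ and $u_j\ge1-\xi$. For the first, let $d_j$ be the number of symbols of $U(S)$ owned by $j\notin S$. Then
\[
 \rho(S)\prod_{i\in S}u_i=\prod_{j\notin S}\Big(1+\frac{d_jz}{u_j}\Big)
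 \le\prod_{j\notin S}\Big(1+\frac z{u_j}\Big)^{d_j}.
\]
The right side has one factor for each light symbol of $U(S)$ whose owner $j$ is outside $S$. Charge this symbol to some $i\in S$ whose coloring contains it. By \eqref{eq:balanced}, $u_j\ge u_i-z>0$, so its factor is at most $(1-z/u_i)^{-1}$. At most $\ell_i-n_i$ symbols are charged to $i$, and Bernoulli's inequality gives
\[
 \Big(1-\frac z{u_i}\Big)^{\ell_i-n_i}\ge1-\frac{(\ell_i-n_i)z}{u_i}=\frac{w_i}{u_i}.
\]
The right side is therefore at most $\prod_{i\in S}u_i/w_i$.
\end{proof}

Next, we bound $P_G$ from below by a sum over the colorings. For real $s\in[T,t]$, let $\eta=\eta(s)$ be $0$ if $s\le4t/5$, and $1/(s\xi)$ otherwise. Since $T>5$, we have $0\le\eta<1$. Define
\begin{align*}
 E_i&:=\frac{(\ell_i^2-n_i^2)z^2}{2\xi^2},\\
 f_i(s)&:=\frac ts\,(1-\xi)^{-\eta(t-s)}\,w_i^{-s}\Big(\frac{w_i}{u_i}\Big)^{\eta s}.
\end{align*}

\begin{lemma}\label{lem:sum}
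We have
\begin{equation}\label{eq:sum}
 \frac{P_G}{P_{G_0}}\ge\frac1t\sum_{i=1}^t\Big(1-E_i-\sum_{a\in I_i\text{ heavy}}zf_i(|S_a|)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Start from $G_0$ and add the missing edges between light symbols one at a time. Let $F$ be the graph just after $ab$ is added. Since $N_G[a]=U(S_a)$ and $N_G[b]=U(S_b)$, the graph $F-(N_F[a]\cup N_F[b])$ contains $G_0-U(S_a\cup S_b)$. By \eqref{eq:edge} and \eqref{eq:mono}, this step lowers the polynomial by at most $z^2\rho(S_a\cup S_b)P_{G_0}$. The sets $S_a$ and $S_b$ intersect, so $|S_a\cup S_b|\le2m-1$. Lemmas~\ref{lem:rho} and~\ref{lem:param}(b) give
\[
 \rho(S_a\cup S_b)\le(1-\xi)^{-(2m-1)}\le\frac1{t\xi^2}.
\]
Each missing edge lies in some $I_i$, and its ends are not both owned by $i$. The number of such edges in $I_i$ is at most $\binom{\ell_i}2-\binom{n_i}2\le(\ell_i^2-n_i^2)/2$. Hence these steps together lower the polynomial by at most $\frac1tP_{G_0}\sum_iE_i$.

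Now add the heavy symbols one at a time, each with its edges to the vertices already present. By \eqref{eq:vertex} and \eqref{eq:mono}, and the same containment, adding $a$ lowers the polynomial by at most $z\rho(S_a)P_{G_0}$. Let $s=|S_a|$. Combine the two bounds of Lemma~\ref{lem:rho} with exponents $1-\eta$ and $\eta$, and apply the AM--GM inequality in the form $y_1\cdots y_s\le\frac1s\sum_jy_j^s$. This yields
\begin{align*}
 \rho(S_a)&\le(1-\xi)^{-\eta(t-s)}\prod_{i\in S_a}\frac1{w_i}\Big(\frac{w_i}{u_i}\Big)^{\eta}\\
 &\le\frac1t\sum_{i\in S_a}f_i(s).
\end{align*}
Summing over the heavy symbols proves \eqref{eq:sum}.
\end{proof}

The last lemma compares each coloring with the sunflower whose core size is its own number of heavy symbols.

\begin{lemma}\label{lem:local}
If $k_i\ge1$ and $s\in[T,t]$, then
\[
 k_iz\,f_i(s)\le1-E_i .
\]
Equality implies $s=t$, $n_i=\ell_i$, and $k_iz=w_i^t$.
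\end{lemma}
\begin{proof}
Write $h:=k_iz$, $\beta:=\ell_iz/\xi$, and $\tau:=(\ell_i-n_i)z/\xi$. Since $cz<\xi$, we have $0\le\tau\le\beta<1$ and $h<(1-\beta)\xi$. From $E_i=\beta\tau-\tau^2/2$ we get
\begin{equation}\label{eq:E}
 E_i\le\beta^2/2\qquad\text{and}\qquad E_i\le\tau-\tau^2/2 .
\end{equation}
We also have $h\le w_i^t$. For $k_i<c$, this is because $z\le z_{k_i}$. For $k_i=c$, it is because $h<1=w_i$. Consequently,
\begin{equation}\label{eq:h}
 h\,w_i^{-s}\le h^{1-s/t}.
\end{equation}

\emph{Case 1: $T\le s\le4t/5$.} Here $f_i(s)=tw_i^{-s}/s$ is convex in $s$. By \eqref{eq:E}, it suffices to show that $hf_i(s)<1-\beta^2/2$ at both endpoints. As $w_i=1-\beta\xi$, \eqref{eq:log} and Lemma~\ref{lem:param}(a) give $w_i^{-T}\le e^{\beta}$. Hence
\[
 hf_i(T)=\frac h\xi\,w_i^{-T}<(1-\beta)e^\beta\le1-\frac{\beta^2}2 .
\]
At the other endpoint, use \eqref{eq:h} and the AM--GM inequality for the five numbers $\frac12,\frac12,\frac12,\frac12,16h$. Since $\xi<1/8$,
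\[
 hf_i(4t/5)\le\tfrac54h^{1/5}\le\tfrac12+4h<1-\frac\beta2\le1-\frac{\beta^2}2 .
\]

\emph{Case 2: $4t/5<s\le t$.} Let $\sigma:=s/t$. Then $hf_i(s)=AB$, where
\[
 A:=\frac{h\,w_i^{-s}}{\sigma}(1-\xi)^{-\frac{1-\sigma}{\sigma\xi}},\qquad
 B:=\Big(\frac{w_i}{u_i}\Big)^{1/\xi}.
\]
We have $w_i/u_i=1-\tau\xi/u_i\le e^{-\tau\xi}$. By \eqref{eq:E},
\[
 B\le e^{-\tau}\le1-\tau+\tau^2/2\le1-E_i,
\]
and the middle inequality is strict unless $n_i=\ell_i$. For $A$, use \eqref{eq:log}, \eqref{eq:h}, $h<\xi$, and $-\ln\sigma\le(1-\sigma)/\sqrt\sigma$. They give
\begin{align*}
 \ln A&\le(1-\sigma)\Big(\frac1{\sqrt\sigma}+\frac{1.05}{\sigma}+\ln\xi\Big)\\
 &\le(1-\sigma)(1.12+1.32-2.47).
\end{align*}
So $A<1$ if $s<t$. If $s=t$, then $A=h/w_i^t\le1$. This proves the inequality and the statement on equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A sunflower with $z_k=z_*$ attains the bound by Example~\ref{ex:sunflower}. By Proposition~\ref{prop:CF}, it remains to show that the profile fixed above, which is an arbitrary profile with $z=r(G)\le z_*$, is such a sunflower.

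Consider the $i$-th summand in \eqref{eq:sum}. If $k_i=0$, it equals $1-E_i\ge1/2$. If $k_i\ge1$, it is nonnegative, because by Lemma~\ref{lem:local} each of the $k_i$ heavy symbols contributes at most $(1-E_i)/k_i$. Since $P_G=0$, every summand vanishes. Hence $k_i\ge1$ for all $i$, and equality holds in Lemma~\ref{lem:local} for every $i$ and every heavy symbol of $I_i$.

It follows that each heavy symbol lies in all $t$ colorings, so the $k_i$ have a common value $k$. Next, $n_i=\ell_i$ for all $i$, so a light symbol lies only in the coloring of its owner. Finally, $kz=(1-(c-k)z)^t$. As $cz<1$, this forces $k<c$ and $z=z_k$. Thus $\bfI$ is a sunflower with core size $k$, and $z_k\le z_*$ gives $z_k=z_*$.
\end{proof}

The best core size among sunflowers was found in \cite[Thm.~VI.9]{BCWY}. We repeat the short calculation to make the answer explicit.

\begin{corollary}\label{cor:core}
Let $c\ge3$, $t\ge64$, and $q\ge1+t(c-1)$, and put $\kappa_t:=1/(t^{t/(t-1)}-t+1)$. Every profile attaining $\Theta(q,c,t)$ is a sunflower with core size $\lfloor\kappa_tc\rfloor$ or $\lceil\kappa_tc\rceil$. Moreover,
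\[
 \Theta(q,c,t)=\frac1{z_*}\le\frac{c}{1-(t-1)\,t^{-t/(t-1)}},
\]
and for fixed $t$ the ratio of the two sides tends to $1$ as $c\to\infty$.
\end{corollary}
\begin{proof}
All sunflowers of size $t$ fit in $\alphabet_q$, so by Theorem~\ref{thm:main} we only have to minimize $z_k$. With $u=1-(c-k)z_k\in(0,1)$, we have $kz_k=u^t$, and hence
\[
 cz_k=1-u+u^t,\qquad \frac kc=\frac{u^t}{1-u+u^t}.
\]
The second expression is continuous and strictly increasing in $u$. The first is strictly convex, with minimum $1-(t-1)t^{-t/(t-1)}$ at $u=t^{-1/(t-1)}$, where the second equals $\kappa_t$. All claims follow.
\end{proof}

For $t\ge64$, the factor $1.695$ of \cite{BCWY} can thus be replaced by~$1$.

\begin{example}
Let $t=64$ and $c=16$. Then $\kappa_tc\approx2.98$, and evaluating \eqref{eq:sunflower} shows that $z_3<0.00491<z_2$. For every $q\ge835$, the optimal profiles are exactly the sunflowers with core size $3$, and $\Theta(q,16,64)\approx203.8$.
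\end{example}

\section{Conclusion}\label{sec:concl}
We studied optimal coloring profiles when there are too few colorings to cover all pairs of symbols. For $t\ge64$ colorings of any common size $c\ge3$, they are exactly the best sunflowers, provided that the alphabet can contain one. For a prescribed alphabet, we found the largest growth rate asymptotically when $t\to\infty$ and $t=o(q^2/c^2)$. The sunflower conjecture remains open for $4\le t\le63$ and $c\ge3$. The exact optimum over alphabets too small for the best sunflower is also unknown in general.

\end{document}
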